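# Wasserstein Singular Vectors Without Regularization: Generic Uniqueness, Linear Convergence and an Exact Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein singular vectors are two distances, one on the features and one on the samples of a dataset, each proportional to the Optimal Transport distance induced by the other. Their original theory relies on a regularization term, which must be positive for existence and large for convergence. In this paper, we remove this term. We define a margin $\gamma$ that depends only on the data. When it is positive, the unregularized map contracts Hilbert's metric by a factor $1-\gamma^2/2$, so the singular vectors exist, are unique and stable, and are reached by power iterations at a linear rate. The margin is positive on an open and dense set of the datasets with a given number of features and any number of samples. For arbitrary matrices, we then give necessary and sufficient conditions for existence and for uniqueness, and decide both in polynomial time. Finally, we show that almost every matrix has positive Sinkhorn singular vectors when the entropic parameter is small.

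## 1. Introduction

Comparing histograms with Optimal Transport (OT) requires a ground metric on their bins. Huizing, Cantini and Peyré (2022) proposed to read this metric from an unlabeled data matrix, by solving a non-linear singular vector problem.

**Samples and features** Let $X\in\mathbb R_+^{n\times m}$, with $n,m\ge2$, have no zero row or column. Its normalized rows $a_1,\dots,a_n$ are the *samples*, and its normalized columns $b_1,\dots,b_m$ are the *features*. We merge proportional rows by adding them, so the $a_i$ are distinct. We write $\mathrm W_{\mathbb A}(a,a')$ for the minimum of $\sum_{k,\ell}P_{k\ell}\mathbb A_{k\ell}$ over the couplings $P$ of $a$ and $a'$.

**Wasserstein singular vectors** Given a norm $R$ and a parameter $\tau\ge0$, one looks for distance matrices $\mathbb A,\mathbb B$ and numbers $\lambda,\mu>0$ such that

$$
\begin{aligned}
\mu\,\mathbb B_{ij}&=\mathrm W_{\mathbb A}(a_i,a_j)+\tau\|\mathbb A\|_\infty R(a_i-a_j),\\
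\lambda\,\mathbb A_{k\ell}&=\mathrm W_{\mathbb B}(b_k,b_\ell)+\tau\|\mathbb B\|_\infty R(b_k-b_\ell).
\end{aligned}\tag{1}
$$

Uniqueness is always understood up to scaling.

**From regularized to unregularized singular vectors** Huizing et al. prove that (1) has a solution when $\tau>0$ (their Theorem 2.3). They give a sufficient condition for uniqueness that is checked on a computed solution (Theorem 2.5), and they prove that power iterations converge for large $\tau$ (Proposition 2.6).

The regularizer adds back the bin-by-bin comparison that OT is meant to replace, so $\tau=0$ is the case of interest. They leave it open, and note the lack of a uniqueness condition stated on the data alone. We address both questions. Unless stated otherwise, $\tau=0$.

### 1.1. Previous works

**Unsupervised ground metric learning** Auffenberg et al. (2025) prove linear convergence of deterministic and stochastic iterations. For problem (1), their contraction argument needs a large regularizer. Düsterwald et al. (2025) study a tree-Wasserstein variant and obtain fixed points from Brouwer's theorem.

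**Eigendistances of Markov chains** Völlering (2017) studies the analogous equation for a single Markov kernel. He constructs pseudo-distance solutions and shows that they are distances when the chain has no non-trivial lumping. His Theorem 3.8 also asserts uniqueness under this hypothesis, but the hypothesis is not sufficient. The shift on $\mathbb Z/5\mathbb Z$ has no non-trivial lumping, and it preserves every rotation-invariant distance.

**Non-linear Perron–Frobenius theory** Contraction in Hilbert's metric goes back to Birkhoff (1957); see Lemmens & Nussbaum (2012). Lins (2023) characterizes the monotone homogeneous maps whose positive eigenvectors form a nonempty bounded set. For a minimum of nonnegative matrices, Bondarenko (2009) characterizes the existence of a positive eigenvector. Akian & Gaubert (2003) show that the eigenvectors of convex, monotone, additively homogeneous maps are determined by their values on critical nodes. Section 3 adapts this last idea.

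**Complexity** The extremal spectral radius of a family of matrices with independent rows can be approached by convex or linear programming (Blondel & Nesterov, 2009; Asarin et al., 2016). Akian et al. (2019) combine this with separation bounds for algebraic numbers. We follow this strategy, and use Kantorovich duality to handle the exponentially many transport plans.

### 1.2. Contributions

Our main contribution is Theorem 2.3, which gives existence, uniqueness and an explicit global linear rate at $\tau=0$ under an a priori condition. Its key ingredient, Lemma 2.2, shows that two transport problems with non-crossing sign patterns cannot react in opposite extreme ways to a change of ground metric. Theorem 2.5 shows that the condition is open and dense.

Our second set of contributions covers every matrix. Theorem 3.1 characterizes existence and describes all solutions, and Theorem 3.2 makes this effective in polynomial time. Theorem 4.1 extends existence to Sinkhorn divergences with $\tau=0$ and small $\varepsilon>0$.

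Our genericity is topological, and the number of samples is allowed to vary. We do not prove uniqueness for Lebesgue-almost every matrix of each fixed size.

### Notations

We denote by $\Sigma_m$ the probability simplex, by $\mathcal D_m$ the cone of distances on $[m]=\{1,\dots,m\}$, and by $\bar{\mathcal D}_m$ its closure, the pseudo-distances. We view them as vectors indexed by the *pairs* $e=\{k,\ell\}$ with $k\neq\ell$. Inequalities, ratios and extrema are taken over pairs. Hilbert's metric is
$$d_H(x,y)=\log\max(y/x)-\log\min(y/x).$$
Monotone 1-homogeneous maps do not increase it.

Let $\Gamma(\cdot,\cdot)$ denote the set of couplings. For $x\in\bar{\mathcal D}_m$ and a zero-sum vector $\nu\in\mathbb R^m$, Kantorovich–Rubinstein duality (Villani, 2003) reads

$$
\|\nu\|_x:=\min_{P\in\Gamma(\nu_+,\nu_-)}\sum_{k,\ell}P_{k\ell}x_{k\ell}
=\max\{\langle\phi,\nu\rangle:\ \phi_k-\phi_\ell\le x_{k\ell}\ \ \forall k,\ell\}.\tag{2}
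$$

Moreover $\mathrm W_x(a,a')=\|a-a'\|_x$ and $\|\nu\|_x\le\frac12\|\nu\|_1\|x\|_\infty$.

## 2. Generic Uniqueness Without Regularization

### 2.1. The Margin of a Dataset

**Reduction to the features** Let $\Phi_A(x)_{ij}=\mathrm W_x(a_i,a_j)$, let $\Phi_B(z)_{k\ell}=\mathrm W_z(b_k,b_\ell)$, and set $T=\Phi_B\circ\Phi_A$. Solving (1) amounts to finding an eigenvector $x\in\mathcal D_m$ of $T$ with a positive eigenvalue. One then takes $\mathbb A=x$ and $\mathbb B\propto\Phi_A(x)$, and we call $x$ a singular vector. Up to normalization, the power iterations are $x_{t+1}=Tx_t$.

Associate to feature $k$ the probability measure $\beta_k=\sum_i b_k(i)\,\delta_{a_i}$ on $\Sigma_m$. For $e=\{k,\ell\}$ with $k<\ell$, let $\Pi_e$ be the set of laws of $\nu=a-a'$, where $a\sim\beta_k$ and $a'\sim\beta_\ell$ are coupled arbitrarily. Then

$$
T(x)_e=\min_{\pi\in\Pi_e}\int\|\nu\|_x\,d\pi(\nu).\tag{3}
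$$

**The space of datasets** Formula (3) makes sense for any probability measures $\beta_1,\dots,\beta_m$ on $\Sigma_m$. It defines a continuous, concave, monotone and 1-homogeneous map of $\bar{\mathcal D}_m$ into itself. We compare two such tuples by
$$\Delta(\beta,\beta')=\max_k\mathcal W(\beta_k,\beta'_k),$$
where $\mathcal W$ is the 1-Wasserstein distance for the cost $\frac12\|a-a'\|_1$. The space of *datasets* $\mathcal X_m$ is the closure of the tuples arising from matrices with $m$ columns and any number of rows.

**Crossing and margin** Two zero-sum vectors $\nu,\nu'$ *cross* if each of the four sign patterns $(+,+)$, $(+,-)$, $(-,+)$, $(-,-)$ is taken by some $(\nu_k,\nu'_k)$. We set

$$
\omega(\nu)=\min_{\emptyset\neq S\subsetneq[m]}\Big|\sum_{k\in S}\nu_k\Big|,
\qquad
\chi(\nu,\nu')=\begin{cases}0&\text{if }\nu,\nu'\text{ cross},\\ \min(\omega(\nu),\omega(\nu'))&\text{otherwise}.\end{cases}
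$$

Neither quantity changes when $\nu$ or $\nu'$ is replaced by its opposite. The *margin* $\gamma$ and an auxiliary constant $\gamma_0$ are

$$
\gamma=\min_{e,f}\ \inf_{\pi\in\Pi_e,\,\pi'\in\Pi_f}\iint\chi\,d\pi\,d\pi',
\qquad
\gamma_0=\min_e\ \inf_{\pi\in\Pi_e}\int\omega\,d\pi .
$$

They involve no ground metric, and $0\le\gamma\le\gamma_0\le1$.

### 2.2. Theoretical Properties

**An invariant cone** For $\kappa\in(0,1]$, let
$$\mathcal K_\kappa=\{x\in\mathcal D_m:\ \min x\ge\kappa\|x\|_\infty\}.$$
This cone is convex. Its rays form a compact set of $d_H$-diameter at most $2\log(1/\kappa)$.

**Lemma 2.1.** *For every $x\in\bar{\mathcal D}_m$ and every pair $e$, one has $\gamma_0\|x\|_\infty\le T(x)_e\le\|x\|_\infty$.*

*Proof.* The upper bound is immediate from (3). For the lower bound, let $g$ be a row of $x$ containing its largest entry. For $0\le s<\|x\|_\infty$, the set $\{k:g_k>s\}$ is nonempty and proper. Any $P\in\Gamma(\nu_+,\nu_-)$ therefore moves a mass at least $\omega(\nu)$ between this set and its complement. Integrating over $s$ gives
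$$\omega(\nu)\|x\|_\infty\le\sum_{k,\ell}P_{k\ell}|g_k-g_\ell|\le\sum_{k,\ell}P_{k\ell}x_{k\ell}.$$
Thus $\|\nu\|_x\ge\omega(\nu)\|x\|_\infty$, and (3) concludes. ∎

**Comparing two ground metrics** Optimal plans are sparse, so Birkhoff's theorem for positive matrices does not apply to them. The next lemma replaces it. If $px\le y\le qx$, then $p\|\nu\|_x\le\|\nu\|_y\le q\|\nu\|_x$. When $\chi(\nu,\nu')>0$, the vectors $\nu$ and $\nu'$ cannot reach the two opposite ends of this range. As in the usual maximum principle, the proof looks at a point where the difference of two potentials is largest.

**Lemma 2.2.** *Let $x,y\in\mathcal K_\kappa$ satisfy $px\le y\le qx$ with $p>0$. For all zero-sum vectors $\nu,\nu'$,*

$$
\frac{q\|\nu\|_x-\|\nu\|_y}{q\|x\|_\infty}+\frac{\|\nu'\|_y-p\|\nu'\|_x}{\|y\|_\infty}\ \ge\ \kappa\,\chi(\nu,\nu')\Big(1-\sqrt{p/q}\Big).
$$

*Proof.* Both fractions are nonnegative, so we may assume $\chi:=\chi(\nu,\nu')>0$. Every coordinate of $\nu$ and $\nu'$ then has modulus at least $\chi$. Since the vectors do not cross, we can change their signs so that no index satisfies $\nu_k>0>\nu'_k$.

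Let $\phi$ be optimal in (2) for $\|\nu\|_y$, and let $\psi$ be optimal for $\|\nu'\|_x$. Put $t=\sqrt{pq}$, and choose $k$ maximizing $\phi_k-t\psi_k$. For every $\ell$,

$$
\phi_\ell-\phi_k\le t(\psi_\ell-\psi_k)\le t\,x_{k\ell},
\qquad
t(\psi_k-\psi_\ell)\le\phi_k-\phi_\ell\le y_{k\ell}.\tag{4}
$$

By our choice of signs, either $\nu_k\le-\chi$ or $\nu'_k\ge\chi$.

Suppose $\nu_k\le-\chi$, and let $P\in\Gamma(\nu_+,\nu_-)$ be optimal for $x$. Then
$$q\|\nu\|_x-\|\nu\|_y=\sum_{\ell,j}P_{\ell j}\big(qx_{\ell j}-(\phi_\ell-\phi_j)\big).$$
Every bracket is nonnegative, since $\phi_\ell-\phi_j\le y_{\ell j}\le qx_{\ell j}$. The terms with $j=k$ and $\ell\ne k$ have total mass $-\nu_k\ge\chi$. By (4), their brackets are at least $(q-t)\kappa\|x\|_\infty$. The first fraction is thus at least $\kappa\chi(1-t/q)$.

Suppose $\nu'_k\ge\chi$, and let $P'\in\Gamma(\nu'_+,\nu'_-)$ be optimal for $y$. Then
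$$\|\nu'\|_y-p\|\nu'\|_x=\sum_{j,\ell}P'_{j\ell}\big(y_{j\ell}-p(\psi_j-\psi_\ell)\big).$$
Again every bracket is nonnegative. The terms with $j=k$ and $\ell\ne k$ have total mass at least $\chi$. By (4), their brackets are at least $(1-p/t)\kappa\|y\|_\infty$. The second fraction is thus at least $\kappa\chi(1-p/t)$.

Since $t/q=p/t=\sqrt{p/q}$, both cases give the claim. ∎

**Existence, uniqueness and convergence** We can now state the main result.

**Theorem 2.3.** *Assume $\gamma>0$. Then $T$ maps $\bar{\mathcal D}_m\setminus\{0\}$ into $\mathcal K_\gamma$, and*
$$d_H(Tx,Ty)\le\big(1-\gamma^2/2\big)\,d_H(x,y)\qquad\text{for all }x,y\in\mathcal K_\gamma .$$
*Up to scaling, $T$ has exactly one eigenvector $x^\star$ in $\bar{\mathcal D}_m\setminus\{0\}$. It is a distance, and its eigenvalue is at least $\gamma$. For every nonzero $x_0\in\bar{\mathcal D}_m$ and every $t\ge0$, the power iterations satisfy*
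$$d_H(x_{t+1},x^\star)\le2\log(1/\gamma)\,\big(1-\gamma^2/2\big)^t .$$

For a matrix $X$, the distances $\Phi_A(x_{t+1})$ between samples obey the same bound. The rate depends on $n$ and $m$ only through $\gamma$.

*Proof.* The first claim follows from Lemma 2.1.

Let $x,y\in\mathcal K_\kappa$ satisfy $px\le y\le qx$, and fix two pairs $e,f$. Take $\pi\in\Pi_e$ optimal for $T(x)_e$, and $\pi'\in\Pi_f$ optimal for $T(y)_f$. We integrate Lemma 2.2 against $\pi\otimes\pi'$. Since $T(x)_e\le\|x\|_\infty$, $T(y)_f\le\|y\|_\infty$ and $\int\|\nu'\|_x\,d\pi'\ge T(x)_f$, we obtain

$$
\frac{\int(q\|\nu\|_x-\|\nu\|_y)\,d\pi}{q\,T(x)_e}+\Big(1-\frac{p\,T(x)_f}{T(y)_f}\Big)\ \ge\ \kappa\gamma\Big(1-\sqrt{p/q}\Big).\tag{5}
$$

Now take $\kappa=\gamma$, $p=\min(y/x)$ and $q=\max(y/x)$, and put $h=d_H(x,y)=\log(q/p)$. Choose $e$ and $f$ where $Ty/Tx$ reaches its maximum $q'$ and its minimum $p'$. Because $\int\|\nu\|_y\,d\pi\ge T(y)_e$, the left-hand side of (5) is at most
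$$(1-q'/q)+(1-p/p')\le\log(q/q')+\log(p'/p)=h-d_H(Tx,Ty).$$
Therefore

$$
d_H(Tx,Ty)\le h-\gamma^2\big(1-e^{-h/2}\big).\tag{6}
$$

To obtain a uniform factor, consider the segment $z_s=(1-s)x+sy$ in $\mathcal K_\gamma$. For $s<s'$, the ratio $z_{s'}/z_s$ is an increasing function of $y/x$. Its extrema are therefore reached at the same pairs for all $s<s'$, so $d_H$ is additive along the segment. A subdivision into pieces of lengths $h_j$ has $\sum_jh_j=h$, and (6) gives
$$d_H(Tx,Ty)\le h-\gamma^2\sum_j\big(1-e^{-h_j/2}\big).$$
As the mesh tends to zero, the right-hand side tends to $(1-\gamma^2/2)h$.

Banach's fixed point theorem on the rays of $\mathcal K_\gamma$ gives $x^\star$ and the rate. By Lemma 2.1, every eigenvector in $\bar{\mathcal D}_m\setminus\{0\}$ has eigenvalue at least $\gamma$ and lies in $\mathcal K_\gamma$. It is thus proportional to $x^\star$. ∎

### 2.3. Datasets With a Positive Margin

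**A criterion on signs** Some hypothesis is needed for uniqueness. For the positive matrix $X=\mathrm{Id}+\mathbf 1\mathbf 1^\top$, one has $Tx=x/(m+1)^2$, so every distance is a singular vector. To exclude such behavior, it is enough to inspect one split of the samples.

**Proposition 2.4.** *Let $I\subset[n]$ be such that the masses $b_k(I)=\sum_{i\in I}b_k(i)$ differ pairwise by at least $g>0$. Assume that $\chi(a_i-a_j,a_{i'}-a_{j'})\ge c$ for all $i,i'\in I$ and $j,j'\notin I$. Then $\gamma\ge g^2c$.*

*Proof.* Any coupling of $b_k$ and $b_\ell$ gives mass at least $g$ to the couples of samples separated by $I$. Restrict the double integral defining $\gamma$ to these couples. ∎

For almost every $X$, all $\omega(a_i-a_j)$ with $i\neq j$ are positive, and the $b_k(I)$ are distinct for every nonempty proper $I$. Indeed, each failure is a non-trivial polynomial equation in $X$. Only the signs remain to be checked. Theorem 2.3 therefore applies to almost every matrix in each of the following open families.

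- *Few features.* If $m\le3$, no two vectors cross.
- *Ordered data.* If all $2\times2$ minors of $X$ are positive, take $I=\{1\}$. The sets where the vectors $a_1-a_j$ are positive are initial segments of $[m]$, hence nested.
- *Two separated groups.* If each feature is larger on all samples of one group than on all samples of the other, take one group as $I$. The larger group may depend on the feature. All the differences then have the same signs.

**Genericity** The margin is in fact positive near any dataset.

**Theorem 2.5.** *The margin is 4-Lipschitz for $\Delta$, and $\{\gamma>0\}$ is open and dense in $\mathcal X_m$. More precisely, every matrix with positive entries acquires a positive margin after appending one suitable row, which can be taken arbitrarily small.*

*Proof.* The Lipschitz bound is proved in Appendix A, and it gives openness. Positive matrices are dense in $\mathcal X_m$, so let $X$ be positive, with column sums $c_k$. Choose $a_0\in\Sigma_m$ such that
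$$0<a_0(k)<\min_{i\ge1}a_i(k)\qquad\text{for all }k\ge2,$$
and such that the numbers $a_0(k)/c_k$, $k\in[m]$, are distinct. This is possible because the second requirement removes finitely many hyperplanes from a nonempty open subset of the simplex.

Append the row $sa_0$ with $s>0$, and take $I=\{0\}$. The new masses
$$b_k(0)=\frac{s\,a_0(k)}{c_k+s\,a_0(k)}$$
are distinct. Each vector $a_0-a_j$ has signs $(+,-,\dots,-)$, so no two of them cross. For a nonempty proper $S\subset[m]$, either $S$ or its complement contains only negative coordinates. Hence $\omega(a_0-a_j)>0$, and Proposition 2.4 gives $\gamma>0$.

The new dataset lies within distance $\max_kb_k(0)$ of the old one, and this tends to $0$ with $s$. ∎

**Stability** The following proposition, proved in Appendix A, controls the effect of perturbing the data and the bias caused by regularization.

**Proposition 2.6.** *Let $\beta$ have margin $\gamma>0$ and singular vector $x^\star$.*

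*(i) If $\Delta(\beta,\beta')\le\gamma/8$, then $\beta'$ has a unique singular vector $x'$, and $d_H(x',x^\star)\le15\,\Delta(\beta,\beta')/\gamma^3$.*

*(ii) If $\beta$ comes from a matrix, let $r$ bound all $R(a_i-a_j)$ and $R(b_k-b_\ell)$. Every solution of (1) with $\tau>0$ satisfies $d_H(\mathbb A,x^\star)\le3\tau r(2+\tau r)/\gamma^3$.*

**Remark 2.7** (Consistency). Let the rows of $X$ be independent copies of an integrable vector $\xi\in\mathbb R_+^m\setminus\{0\}$ with positive means. By the law of large numbers, $\beta_k$ converges almost surely to $\mathbb E[\xi_k\,\delta_{\xi/\|\xi\|_1}]/\mathbb E[\xi_k]$. If this limit has a positive margin, then almost surely the singular vectors exist and are unique for all large $n$, and they converge to the population one.

## 3. Exact Criteria for Arbitrary Matrices

We now make no assumption on the margin. We assume only that the features $b_k$ are distinct, which is necessary for existence.

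**Sub-eigenvectors and tight pairs** Define
$$\mathcal S_t=\{x\in\bar{\mathcal D}_m:\ Tx\ge tx\},\qquad\rho=\max\{t:\ \mathcal S_t\ne\{0\}\},\qquad\mathcal S=\mathcal S_\rho .$$
The maximum exists by compactness, and $\rho\le1$. Since $T$ maps distances to distances, $\rho>0$.

The cone $\mathcal S$ is closed and convex, and it is stable under $T$ and under entrywise maxima. It is also polyhedral, by the description (8) in Appendix B. We call a pair $e$ *tight* if $T(x)_e=\rho x_e$ for all $x\in\mathcal S$, and we denote by $K$ the set of tight pairs.

**Theorem 3.1.** *A singular vector exists if and only if both of the following hold:*

*(i) the cone $\mathcal S$ contains a distance;*

*(ii) no nonzero element of $\mathcal S$ vanishes on $K$.*

*In that case, $x\mapsto x|_K$ is a bijection from the singular vectors onto the positive vectors of the polyhedral cone $\mathcal S|_K$, and it preserves $d_H$. In particular, uniqueness holds if and only if $\mathcal S|_K$ is a half-line.*

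*Proof.* Put $U=T/\rho$. For $z\in\mathcal S$, the sequence $U^tz$ stays in $\mathcal S$, is nondecreasing, and is constant on $K$.

Assume (i) and (ii). By (ii) and compactness, there is a constant $C$ with $\|z\|_\infty\le C\|z|_K\|_\infty$ on $\mathcal S$. Thus $U^tz$ converges to a fixed point $U^\infty z\ge z$ that agrees with $z$ on $K$. If $z$ is the distance given by (i), this limit is a singular vector.

Conversely, let $x^\star\in\mathcal D_m$ satisfy $Tx^\star=\rho'x^\star$. Then $\rho'\le\rho$ by definition. Take a nonzero $x\in\mathcal S$ and put $q=\max(x/x^\star)$. From $\rho x\le Tx\le q\rho'x^\star$ we get $\rho\le\rho'$. So $\rho'=\rho$, which proves (i).

We claim that the maximum $q$ is reached on $K$. Choose optimal plans $P^{ij}$ for $\mathrm W_{x^\star}(a_i,a_j)$, and optimal plans $\pi^e$ for the entries of $\Phi_B(\Phi_A(x^\star))$. For $f=\{k,\ell\}$, set

$$
Q_{ef}=\sum_{i,j}\pi^e_{ij}\big(P^{ij}_{k\ell}+P^{ij}_{\ell k}\big).\tag{7}
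$$

Then $Tz\le Qz$ for all $z\in\bar{\mathcal D}_m$, with equality at $x^\star$. The matrix $M_{ef}=Q_{ef}x^\star_f/(\rho x^\star_e)$ is therefore stochastic, and
$$z/x^\star\le(Uz)/x^\star\le M(z/x^\star)\qquad\text{for all }z\in\mathcal S .$$

Taking $z=x$ shows that the set $E=\{e:x_e=qx^\star_e\}$ is closed for the Markov chain $M$. It thus supports a stationary law $w$. For any $z\in\mathcal S$, the two outer terms above have the same $w$-average, so $Uz=z$ on the support of $w$. This support lies in $E\cap K$, which proves the claim and hence (ii).

Applying the claim to two singular vectors, in both orders, shows that both extrema of their ratio are reached on $K$. Restriction is therefore injective and preserves $d_H$.

For surjectivity, let $z\in\mathcal S$ be positive on $K$. For small $s>0$, the singular vector $U^\infty\max(z,sx^\star)$ agrees with $z$ on $K$. Finally, if some $z|_K$ is not a multiple of $x^\star|_K$, then $(z+x^\star)|_K$ spans a second positive ray. ∎

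**Deciding the criteria** Although $\rho$ is in general irrational, these conditions can be tested exactly. The proof is in Appendix B.

**Theorem 3.2.** *Given a rational matrix $X$, one can do the following in time polynomial in its binary size: compute the algebraic number $\rho$, decide whether a singular vector exists, decide whether it is unique, and compute one exactly when it exists.*

## 4. Entropic Regularization

**Sinkhorn singular vectors** Let a *cost* be a symmetric matrix with zero diagonal and positive entries elsewhere. For a cost $y$, Huizing et al. consider
$$\mathrm W^\varepsilon_y(a,a')=\min_{P\in\Gamma(a,a')}\sum_{k,\ell}P_{k\ell}\big(y_{k\ell}+\varepsilon\|y\|_\infty\log P_{k\ell}\big)$$
and the Sinkhorn divergence
$$\bar{\mathrm W}^\varepsilon_y(a,a')=\mathrm W^\varepsilon_y(a,a')-\tfrac12\mathrm W^\varepsilon_y(a,a)-\tfrac12\mathrm W^\varepsilon_y(a',a').$$
Sinkhorn singular vectors solve (1) with $\bar{\mathrm W}^\varepsilon$ in place of $\mathrm W$. The analysis of the case $\tau=0$, $\varepsilon>0$ is among the questions raised in their conclusion.

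**Existence for small $\varepsilon$** Sinkhorn divergences need not satisfy the triangle inequality, so Section 2 does not apply directly. Appendix C gets around this by comparing a cost with its shortest-path distance.

**Theorem 4.1.** *Let $X$ have positive entries and satisfy $\gamma_0>0$, as almost every matrix does. For $\tau=0$ and all sufficiently small $\varepsilon>0$, there is a pair of costs $(\mathbb A_\varepsilon,\mathbb B_\varepsilon)$ that are Sinkhorn singular vectors. If moreover $\gamma>0$, they can be chosen so that $d_H(\mathbb A_\varepsilon,x^\star)=O(\varepsilon)$.*

## 5. Conclusion and Perspectives

On an open and dense set of datasets, Wasserstein singular vectors are well posed without any regularizer, and power iterations find them at a linear rate. For every rational matrix, existence and uniqueness can be settled in polynomial time.

Three questions remain. We do not know whether uniqueness holds for Lebesgue-almost every matrix of each fixed size. The margin is conservative, because it ranges over all couplings, and restricting it to near-optimal ones could give useful rates in high dimension. Lastly, we have not addressed uniqueness of Sinkhorn singular vectors, nor their existence for moderate $\varepsilon$.

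## A. Continuity of the Margin and Proof of Proposition 2.6 (Stability)

**The function $\chi$ is Lipschitz** Let $\nu,\hat\nu,\nu'$ be zero-sum vectors, and put $s=\frac12\|\nu-\hat\nu\|_1$. The subset sums of $\nu$ and $\hat\nu$ differ by at most $s$. We claim that
$$\chi(\hat\nu,\nu')\ge\chi(\nu,\nu')-s .$$
This is clear if $\chi(\nu,\nu')\le s$. Otherwise all $|\nu_k|$ exceed $s$, so $\hat\nu$ has the same signs as $\nu$ and does not cross $\nu'$. Since $\omega(\hat\nu)\ge\omega(\nu)-s$, the claim follows. By symmetry, $\chi$ is 1-Lipschitz in each argument for $\frac12\|\cdot\|_1$.

**Changing the dataset** Let $\Delta=\Delta(\beta,\beta')$, and denote with primes the objects attached to $\beta'$. Glue a coupling of $(\beta_k,\beta_\ell)$ to optimal couplings of $(\beta_k,\beta'_k)$ and $(\beta_\ell,\beta'_\ell)$. This couples any $\nu\sim\pi\in\Pi_e$ with a vector $\hat\nu$ whose law lies in $\Pi'_e$, in such a way that $\mathbb E\,\frac12\|\nu-\hat\nu\|_1\le2\Delta$.

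We apply this construction independently to the two arguments of $\chi$, and once in (3). Exchanging the roles of $\beta$ and $\beta'$ then gives
$$|\gamma-\gamma'|\le4\Delta,\qquad\|Tx-T'x\|_\infty\le2\Delta\|x\|_\infty .$$

**A residual bound** For $x\in\mathcal D_m$, we have $Tx\in\mathcal K_\gamma$. Theorem 2.3 then yields
$$d_H(Tx,x^\star)\le d_H(Tx,T^2x)+(1-\gamma^2/2)\,d_H(Tx,x^\star).$$
Since $d_H(Tx,T^2x)\le d_H(x,Tx)$, it follows that
$$d_H(x,x^\star)\le(1+2\gamma^{-2})\,d_H(x,Tx)\le3\gamma^{-2}\,d_H(x,Tx).$$

**Proof of (i)** We have $\gamma'\ge\gamma/2$, so $x'$ exists and is unique. Put $u=2\Delta/\gamma\le1/4$. By Lemma 2.1, $|T'x'-Tx'|\le u\,Tx'$. As $T'x'$ is proportional to $x'$,
$$d_H(x',Tx')\le\log\frac{1+u}{1-u}\le\frac{2u}{1-u^2}\le\frac{5\Delta}{\gamma}.$$
The residual bound concludes.

**Proof of (ii)** Normalize $\|\mathbb A\|_\infty=1$, and put $z=\mu\mathbb B$. Then $\Phi_A(\mathbb A)\le z\le\Phi_A(\mathbb A)+\tau r$ and $\|z\|_\infty\le1+\tau r$. The second line of (1) gives
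$$T\mathbb A\le\lambda\mu\,\mathbb A\le T\mathbb A+\tau r(2+\tau r).$$
Since $T\mathbb A\ge\gamma$, we get $d_H(\mathbb A,T\mathbb A)\le\tau r(2+\tau r)/\gamma$. The residual bound concludes. ∎

## B. Proof of Theorem 3.2 (Polynomial-Time Decision)

We use two published results.

- The minimal polynomial of an algebraic number of degree at most $N$ and height at most $H$ can be recovered from polynomially many of its bits, in time polynomial in $N$ and $\log H$ (Kannan et al., 1988).
- A linear program with real algebraic coefficients can be solved exactly in time polynomial in its encoding size and in the degree of a number field containing the coefficients (Adler & Beling, 1994; Beling, 2001).

**A linear description** Let $x\in\bar{\mathcal D}_m$. Applying (2) twice, we have $y\le Tx$ if and only if there are vectors $\phi^{ij}\in\mathbb R^m$ and $\psi^{k\ell}\in\mathbb R^n$ such that, for all $i<j$ and $k<\ell$,

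$$
|\phi^{ij}_k-\phi^{ij}_\ell|\le x_{k\ell},\qquad
|\psi^{k\ell}_i-\psi^{k\ell}_j|\le\langle\phi^{ij},a_i-a_j\rangle,\qquad
y_{k\ell}\le\langle\psi^{k\ell},b_k-b_\ell\rangle .\tag{8}
$$

Together with the triangle inequalities, this is a rational linear system of polynomial size. Setting $y=tx$ and $\sum_ex_e=1$ tests whether $t\le\rho$. Bisection thus computes $\rho$ in time polynomial in the input size and the number of bits required.

**The number $\rho$** The map $x\mapsto Tx/\sum_eT(x)_e$ sends the nonempty compact convex set $\{x\in\mathcal S:\sum_ex_e=1\}$ into itself. By Brouwer's theorem, $T$ has an eigenvector in $\mathcal S$. Its eigenvalue is at least $\rho$, hence equal to $\rho$.

Form the matrix (7) at this eigenvector, choosing plans that are vertices of their transport polytopes. Let $L$ be a common denominator of the entries of all the $a_i$ and $b_k$; it can be taken of polynomial size. By total unimodularity, the plans have entries in $L^{-1}\mathbb Z$.

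So $L^2Q$ is a nonnegative integer matrix of order $N=\binom m2$, with row sums at most $L^2$, and $L^2\rho$ is one of its eigenvalues. The minimal polynomial of $L^2\rho$ therefore has degree at most $N$ and height at most $(2L^2)^N$. It can be recovered in polynomial time, and further bisection isolates the root.

**The tests** By (8), each of the following is a linear feasibility problem over $\mathbb Q(\rho)$.

1. A pair $e$ lies outside $K$ if and only if some $x\in\mathcal S$ satisfies $T(x)_e\ge\rho x_e+1$.
2. Condition (i) holds if and only if some $x\in\mathcal S$ satisfies $x\ge1$.
3. Condition (ii) fails if and only if some $x\in\mathcal S$ satisfies $x|_K=0$ and $\sum_ex_e=1$.
4. Assume existence and fix $f\in K$. Uniqueness fails if and only if, for some $e\in K$, there are $x,x'\in\mathcal S$ with $x_f=x'_f$ and $x_e\ge x'_e+1$.

For the last test, rescale two non-proportional positive vectors of $\mathcal S|_K$ so that they agree at $f$. They then differ at some $e$, and a common rescaling makes the gap at least one. Conversely, two vectors on a positive half-line that agree at $f$ agree on all of $K$.

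**Computing a solution** Let $z\in\mathcal S$ be the distance found in the second test. Maximize $\sum_ex_e$ over the $x\in\mathcal S$ with $x|_K=z|_K$. This linear program is bounded by (ii). If $x$ is optimal, then $Tx/\rho$ and $\max(x,z)$ are feasible and at least $x$, so both equal $x$. Hence $Tx=\rho x$ and $x\ge z>0$. ∎

## C. Proof of Theorem 4.1 (Sinkhorn Singular Vectors)

For almost every $X$, the $b_k$ are distinct and $\omega(a_i-a_j)>0$ for all $i\ne j$. This implies $\gamma_0>0$.

By Lemma 2.1 and Brouwer's theorem, $T$ has an eigenvector $x^\star\in\mathcal K_{\gamma_0}$, with eigenvalue $\rho>0$. We normalize it so that $\gamma_0\le x^\star\le1$. Let $\mathcal B_h$ be the compact convex set of costs $y$ with $\sum_ey_e=1$ and $d_H(y,x^\star)\le h$. The primal definitions of $\Phi_A$, $\Phi_B$ and $T$ extend to costs, and these maps remain monotone and 1-homogeneous.

**Using shortest paths** Let $y\in\mathcal B_h$, and choose $p,q$ with $px^\star\le y\le qx^\star$ and $q/p=e^h$. Let $\hat y$ be the shortest-path distance of $y$. It is the largest distance below $y$, so $px^\star\le\hat y\le y$. Let $\eta>0$ be the smallest entry of the $a_i$. We claim that, for $\nu=a_i-a_j$,

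$$
\|\nu\|_{\hat y}\le\mathrm W_y(a_i,a_j)\le\eta\|\nu\|_{\hat y}+(1-\eta)\,q\|\nu\|_{x^\star}.\tag{9}
$$

The first inequality is monotonicity. For the second, take a plan in $\Gamma(\nu_+,\nu_-)$ that is optimal for $\hat y$, and route it along simple shortest paths of $y$. This gives a nonnegative matrix $J$ whose $y$-cost is $\|\nu\|_{\hat y}$. Its marginals are $\nu_++\theta$ and $\nu_-+\theta$, where $\theta_k\in[0,1]$ is the mass passing through $k$.

If $P\in\Gamma(\nu_+,\nu_-)$ is optimal for $x^\star$, then
$$\eta J+(1-\eta)P+\operatorname{diag}\big(\min(a_i,a_j)-\eta\theta\big)$$
is a coupling of $a_i$ and $a_j$. Its $y$-cost is at most the right-hand side of (9).

**An invariant ball** Monotonicity and Lemma 2.1, applied to $\hat y$, give the lower bound below. Integrating (9) against plans that are optimal for $Tx^\star$ gives the upper bound:
$$\max\big(p\rho,\ \gamma_0\|\hat y\|_\infty\big)\,x^\star\ \le\ Ty\ \le\ \Big(\frac{\eta\|\hat y\|_\infty}{\gamma_0}+(1-\eta)q\rho\Big)x^\star .$$
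Hence $\exp d_H(Ty,x^\star)\le\eta\gamma_0^{-2}+(1-\eta)e^h$. For $H=\log(2/\gamma_0^2)$, this implies

$$
d_H(Ty,x^\star)\le H-\eta/2\qquad\text{for all }y\in\mathcal B_H .\tag{10}
$$

**The entropic error** Let $\Phi_A^\varepsilon$, $\Phi_B^\varepsilon$ and $T^\varepsilon=\Phi_B^\varepsilon\circ\Phi_A^\varepsilon$ be the Sinkhorn analogues of our maps. They are continuous and 1-homogeneous. The entropy of a plan on $[m]^2$ lies in $[0,2\log m]$, so
$$\|\Phi^\varepsilon_A(y)-\Phi_A(y)\|_\infty\le2\varepsilon\|y\|_\infty\log m ,$$
and likewise for $\Phi_B^\varepsilon$ with $\log n$.

On $\mathcal B_H$, the off-diagonal entries of $\Phi_A(y)$ and $Ty$ are bounded away from zero. Moreover, $\Phi_B$ is 1-Lipschitz for $\|\cdot\|_\infty$. There is thus a constant $C$ such that, for all small $\varepsilon$ and all $y\in\mathcal B_H$, both $\Phi_A^\varepsilon(y)$ and $T^\varepsilon y$ are costs and
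$$d_H(T^\varepsilon y,Ty)\le C\varepsilon .$$

When $C\varepsilon\le\eta/2$, inequality (10) shows that the normalized map $T^\varepsilon$ sends $\mathcal B_H$ into itself. Brouwer's theorem gives a fixed point $\mathbb A_\varepsilon$, and we set $\mathbb B_\varepsilon=\Phi_A^\varepsilon(\mathbb A_\varepsilon)$.

**The case $\gamma>0$** Let $y\in\mathcal B_h$ with $h\le\log2$. Both $x^\star$ and $\hat y$ lie in $\mathcal K_\kappa$ for $\kappa=\gamma e^{-h}$, so (5) applies to them. For any pairs $e,f$, and $\pi$ optimal for $T(x^\star)_e$, inequality (9) gives
$$1-\frac{T(y)_e}{q\,T(x^\star)_e}\ge\eta\,\frac{\int(q\|\nu\|_{x^\star}-\|\nu\|_{\hat y})\,d\pi}{q\,T(x^\star)_e},
\qquad
1-\frac{p\,T(x^\star)_f}{T(y)_f}\ge1-\frac{p\,T(x^\star)_f}{T(\hat y)_f}\ge0 .$$

We add these inequalities, use (5), and choose $e,f$ as in the derivation of (6). This yields
$$d_H(Ty,x^\star)\le h-\eta\gamma^2e^{-h}\big(1-e^{-h/2}\big)\le\big(1-\eta\gamma^2/8\big)h .$$

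Take $h=8C\varepsilon/(\eta\gamma^2)$, which is at most $\log2\le H$ for small $\varepsilon$. The normalized map $T^\varepsilon$ then sends $\mathcal B_h$ into itself, and so it has a fixed point within distance $h=O(\varepsilon)$ of $x^\star$. ∎
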